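# The Intermixed Iteration for Split Monotone Variational Inclusions with Bounded Solutions on Infinite Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the intermixed iteration for split monotone variational inclusions and variational inequalities whose solutions are bounded but need not be square summable. The coordinates are indexed by an infinite connected graph of bounded degree, the linear operator has finite range, and the nonlinear operators act coordinatewise. We prove that the residuals of all bounded orbits vanish coordinatewise in Cesàro mean if and only if the graph is recurrent. If the volumes of balls satisfy $\sum_r r/\mathrm{Vol}(r)=\infty$, no averaging is needed, and bounded orbits converge coordinatewise whenever the solution is unique. For orbits not assumed bounded, with power-law viscosity parameters, the exact condition for the Cesàro statement becomes $\mathrm{Vol}(r)=o(r^2)$.

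## 1. Introduction

Let $H_1,H_2$ be real Hilbert spaces and let $C\subseteq H_1$ be nonempty, closed and convex. For $B:H_1\to H_1$, we write $VI(C,B)$ for the set of $x\in C$ satisfying
$$\langle Bx,y-x\rangle\ge0,\quad\forall y\in C.\tag{1}$$
Given a bounded linear $T:H_1\to H_2$, maximal monotone operators $M_i$ and inverse strongly monotone mappings $A_i$ on $H_i$, the split monotone variational inclusion problem of Moudafi [1] asks for $x$ with
$$0\in(A_1+M_1)x,\qquad 0\in(A_2+M_2)Tx.\tag{2}$$
With $J^M_\lambda=(I+\lambda M)^{-1}$, put
$$U_i=J^{M_i}_{\lambda_i}(I-\lambda_iA_i),\qquad G=U_1\big(I-\gamma T^*(I-U_2)T\big).\tag{3}$$
If (2) is solvable and the steps are small enough, its solutions are exactly the fixed points of $G$ [2].

Building on Yao, Kang and Li [3], Sriprad and Srisawat [4] studied the strong convergence of the following method. It treats two such problems, marked by superscripts $x$ and $y$, each with $N$ additional variational inequalities.

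*Algorithm 1.* Let $f,g$ be contractions and $W_\mu=P_C(I-\mu\sum_{i=1}^Na_iB_i)$. Set
$$\begin{cases}x_{n+1}=\delta_nx_n+\sigma_nW^x_{\mu^x_n}x_n+\eta_n\big(\alpha_nf(y_n)+(1-\alpha_n)G^xx_n\big),\\ y_{n+1}=\delta_ny_n+\sigma_nW^y_{\mu^y_n}y_n+\eta_n\big(\alpha_ng(x_n)+(1-\alpha_n)G^yy_n\big).\end{cases}\tag{4}$$

Example 4 of [4] is posed in $\ell_2$, and its second split inclusion has the unique solution $\mathbf 1=(1,1,\dots)$. This sequence is not in $\ell_2$, so the Hilbert space theory does not apply. The formulas still make sense, because that example separates into scalar problems. They also make sense when $T$ couples nearby coordinates, but then the problem does not separate and the distance to the solution may be infinite. A weighted space would contain $\mathbf 1$, but it would change $T^*$ and hence the algorithm.

*Question.* For which patterns of coupling does Algorithm 1 still solve problems whose solutions are merely bounded?

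We describe the pattern by a graph. For bounded orbits, the residuals always vanish in Cesàro mean exactly when simple random walk on the graph is recurrent (Theorem 1). Under the classical volume test for recurrence, they vanish without averaging (Theorem 2). For arbitrary orbits and $\alpha_n=\alpha_1n^{-\theta}$, the Cesàro statement is equivalent to subquadratic volume growth (Theorem 3).

Sun [5] treated iterations in $\ell_p$ for smooth localized equations under strong monotonicity, which we do not assume. The closest work is the theory of extended dissipative systems of Gallay and Slijepčević [6] and its lattice version [7]. It gives convergence on average to equilibria for bounded trajectories in dimension at most two. The proof of (a)⇒(c) in Theorem 1 adapts their local energy balance to recurrent graphs. In their generality averaging cannot be removed, and the energy density is assumed bounded. Theorems 2 and 3 address these two restrictions for Algorithm 1.

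We also use three older ideas: the cutoff proof of the Liouville theorem in [8], energy estimates for the time derivative as in [9], and the summation of reciprocals in Karp's Liouville theorems [10].

## 2. Preliminaries

Let $\Gamma$ be an infinite connected graph with vertex set $V$, distance $d$ and degrees at most $D$. Fix $o\in V$ and put
$$|v|=d(o,v),\qquad \mathrm{Vol}(r)=\#\{v:|v|\le r\},\qquad \mathcal E(w)=\sum_{\text{edges }uv}(w(u)-w(v))^2.$$
For finite-dimensional Euclidean spaces $E_1,E_2$, let $X_i=\ell_\infty(V,E_i)$.

**Definition 1.** A *local problem* on $\Gamma$ consists of the following data.

1. An operator $(Tx)(v)=\sum_{d(u,v)\le k}T_{vu}x(u)$ from $X_1$ to $X_2$, with $k\ge1$ and $\sup\|T_{vu}\|<\infty$, and a number $\gamma>0$ with $\gamma L<1$. Here $L$ is the squared $\ell_2$ operator norm of $T$, and $T^*$ is the transposed matrix.
2. For $i=1,2$ and $v\in V$, a maximal monotone $M_{i,v}$ and a $\tau_i$-inverse strongly monotone $A_{i,v}$ on $E_i$, with a step $\lambda_i\in(0,2\tau_i)$.
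3. For $v\in V$, a closed convex $C_v\subseteq E_1$ and $\beta$-inverse strongly monotone mappings $B_{1,v},\dots,B_{N,v}$ on $E_1$, with positive weights $a_i$ of sum one.

The operators $M_i,A_i,B_i,P_C$ act vertex by vertex. Let $\Omega$ be the set of $x\in X_1$ satisfying (2) at every vertex. As part of the definition, we require
$$\mathcal F=\{x\in\Omega:x(v)\in VI(C_v,B_{i,v})\text{ for all }i,v\}\ne\emptyset.$$

For $0<\mu\le2\beta$, the maps $U_1,U_2,W_\mu$ are nonexpansive at each vertex. Since $G$ and $W_\mu$ fix $\mathcal F$ pointwise, they map $X_1$ into itself. Define the *residual*
$$\operatorname{Res}_\mu x=\big(x-W_\mu x,\;x-Gx,\;(I-U_2)Tx\big).$$
Apply the standard fixed point characterizations [4, Lemmas 2–4] at each vertex. They show that the last two components vanish identically if and only if $x\in\Omega$, and all three do so if and only if $x\in\mathcal F$.

**Definition 2.** The parameters in (4) are *admissible* if:

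1. $a\le\mu^x_n\le2\beta^x$ and $a\le\mu_n^y\le2\beta^y$ for some $a>0$;
2. $0\le\alpha_n\le1/2$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$;
3. $\delta_n+\sigma_n+\eta_n=1$ and $\delta_n,\sigma_n,\eta_n\ge\bar a$ for some $\bar a>0$;
4. the consecutive differences of $\delta_n,\sigma_n,\mu_n^x,\mu_n^y$ tend to zero.

Condition (1) of [4, Theorem 2] asks that $\mu_n$ be both summable and bounded away from zero. These requirements are incompatible, and we keep the second.

An *orbit* is a sequence generated by (4) from $x_1,y_1\in X_1$, for two local problems and admissible parameters. Here $f,g:X_1\to X_1$ act at each vertex as $\rho$-contractions, with $\rho<1$. The orbit is *bounded* if $\sup_n(\|x_n\|_\infty+\|y_n\|_\infty)<\infty$.

By symmetry, we state conclusions only for $x_n$, drop the superscript, and write $\operatorname{Res}_n=\operatorname{Res}_{\mu_n}x_n$. We fix $p\in\mathcal F^x$ and $p'\in\mathcal F^y$. Positive constants $c,K$ may change from line to line. They may depend on the data and on a bound for the orbit, but not on $n$ or on the weights $w$ used below.

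**Lemma 1.** *If, in both problems, the domains of all $M_{1,v}$ lie in one bounded set, then every orbit is bounded.*

*Proof.* The maps $G^x,G^y$ have bounded range. Hence $b_n=\max\{\|x_n-p\|_\infty,\|y_n-p'\|_\infty\}$ satisfies $b_{n+1}\le(1-\eta_n)b_n+\eta_n(\rho b_n+K)$. Thus $b_n\le\max\{b_1,K/(1-\rho)\}$. □

**Lemma 2.** *Let $\mathcal K\subset X_1$ be bounded, closed under coordinatewise limits, and disjoint from $\mathcal F$. Then, for some finite $F\subset V$, the sum $\sum_{v\in F}|\operatorname{Res}_\mu x(v)|^2$ has a positive lower bound for $x\in\mathcal K$ and $\mu\in[a,2\beta]$.*

*Proof.* The set $\mathcal K\times[a,2\beta]$ is compact in the product topology and is covered by the open sets $\{\operatorname{Res}_\mu x(v)\neq0\}$. Take a finite subcover and minimize the corresponding sum. □

**Lemma 3** (see [11, Sections 2 and 5] and [12, Chapter 6]).

1. *If $\Gamma$ is recurrent, $F\subset V$ is finite and $\varepsilon>0$, there is a finitely supported $w\ge0$ with $w\ge1$ on $F$ and $\mathcal E(w)<\varepsilon$.*
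2. *The graph $\Gamma$ is recurrent if*
$$\sum_{r\ge1}\frac r{\mathrm{Vol}(r)}=\infty.\tag{5}$$
3. *A recurrent vertex-transitive graph satisfies $\mathrm{Vol}(r)=O(r^2)$.*

For nonnegative $w\in\ell_2(V)$, put $\|h\|_w^2=\sum_vw(v)^2|h(v)|^2$. Let $\nabla w(v)$ be the oscillation of $w$ on the ball of radius $2k$ about $v$. Since the degrees are bounded,
$$\|h\|_{\nabla w}^2\le K\|h\|_\infty^2\,\mathcal E(w).\tag{6}$$

**Lemma 4.** *Let $\Phi(x,\xi)=\delta x+\sigma W_\mu x+\eta(\alpha\xi+(1-\alpha)Gx)$, with parameters in the ranges of Definition 2. Let $x,x',\xi,\xi'\in X_1$, and put $h=x-x'$ and $q=(I-U_2)Tx-(I-U_2)Tx'$. Then*
$$\|Gx-Gx'\|_w^2+c\|q\|_w^2\le\|h\|_w^2+K\|h\|_{\nabla w}^2,\tag{7}$$
$$\begin{aligned}&\|\Phi(x,\xi)-\Phi(x',\xi')\|_w^2+c\|\operatorname{Res}_\mu x-\operatorname{Res}_\mu x'\|_w^2\\&\qquad\le(1-\eta\alpha)\|h\|_w^2+\eta\alpha\|\xi-\xi'\|_w^2+K\|h\|_{\nabla w}^2.\end{aligned}\tag{8}$$
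*The constants depend only on $D,T,\gamma,\bar a$.*

*Proof.* Nonexpansiveness of $U_2$ gives $|q|^2\le2\langle q,Th\rangle$, and hence $|q|\le2|Th|$, at each vertex. Let $\partial w(v)$ be the oscillation of $w$ on the ball of radius $k$ about $v$. If $d(u,v)\le k$, then
$$|w(u)-w(v)|\le\partial w(v)\le\nabla w(u).$$
Therefore $\|q\|_{\partial w}\le K\|h\|_{\nabla w}$. Comparing $wT^*q$ with $T^*(wq)$, we obtain
$$\|T^*q\|_w\le\sqrt L\,\|q\|_w+K\|h\|_{\nabla w}.$$
For $d(u,v)\le k$ we also have $|w(u)^2-w(v)^2|\le\nabla w(u)(2w(v)+\partial w(v))$. Thus
$$\sum_{u,v}w(u)^2\langle T_{vu}h(u),q(v)\rangle\ge\tfrac12\|q\|_w^2-K\|h\|_{\nabla w}\big(\|q\|_w+\|h\|_{\nabla w}\big).$$
Since $U_1$ is nonexpansive at each vertex, it follows that
$$\begin{aligned}\|Gx-Gx'\|_w^2&\le\|h-\gamma T^*q\|_w^2\\&\le\|h\|_w^2-\gamma(1-\gamma L)\|q\|_w^2+K\|h\|_{\nabla w}\big(\|q\|_w+\|h\|_{\nabla w}\big).\end{aligned}$$
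Young's inequality gives (7).

For (8), apply the identity
$$\Big\|\sum_it_ih_i\Big\|_w^2=\sum_it_i\|h_i\|_w^2-\sum_{i<j}t_it_j\|h_i-h_j\|_w^2$$
to $h$, $W_\mu x-W_\mu x'$, $Gx-Gx'$, $\xi-\xi'$, with coefficients $\delta,\sigma,\eta(1-\alpha),\eta\alpha$. The pairs $(1,2)$ and $(1,3)$ supply the first two components of the residual difference, and (7) supplies the third. □

## 3. Main Results

We consider two properties of an orbit:
$$\lim_{m\to\infty}\frac1m\sum_{n=1}^m|\operatorname{Res}_n(v)|^2=0,\quad\forall v\in V,\tag{9}$$
$$\lim_{n\to\infty}\operatorname{Res}_n(v)=0,\quad\forall v\in V.\tag{10}$$
For a bounded orbit, (10) implies that every coordinatewise cluster point of $\{x_n\}$ belongs to $\mathcal F$.

**Theorem 1.** *For an infinite connected graph $\Gamma$ of bounded degree, the following are equivalent.*

(a) *$\Gamma$ is recurrent.*

(b) *For every local problem, the set of bounded fixed points of $G$ is $\Omega$.*

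(c) *Every bounded orbit satisfies (9).*

(d) *There is an admissible sequence $\{\alpha_n\}$, depending only on $\Gamma$, such that every bounded orbit with this sequence and with constant remaining parameters satisfies (10).*

*Proof.* We assume (a) in the first three steps.

*Step 1.* We prove (b) and (c). If $x=Gx$ is bounded, then (6) and (7), with $x'=p$, give $\|(I-U_2)Tx\|_w^2\le K\mathcal E(w)$. By Lemma 3, $(I-U_2)Tx=0$, so $x\in\Omega$. This proves (b).

For a bounded orbit, (8) with $x'=\xi'=p$ gives
$$c\|\operatorname{Res}_n\|_w^2\le\|x_n-p\|_w^2-\|x_{n+1}-p\|_w^2+K\mathcal E(w)+K\alpha_n\|w\|_2^2.\tag{11}$$
Average over $n\le m$ and let $m\to\infty$. Lemma 3 then gives (c).

*Step 2.* A bounded orbit satisfies (10) as soon as
$$x_{n+1}(v)-x_n(v)\to0,\quad\forall v\in V.\tag{12}$$
Indeed, for finitely supported $w$, (11) and (12) give $\limsup_n\|\operatorname{Res}_n\|_w^2\le K\mathcal E(w)$, and Lemma 3 applies.

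*Step 3.* We prove (d). Choose finitely supported $w_j\ge0$ with $w_j(v)\ge1$ for $|v|\le j$ and $\mathcal E(w_j)\le j^{-2}$. Choose integers $1=t_2<t_3<\cdots$ with
$$t_{j+1}-t_j\ge j^2\big(\|w_j\|_2^2+\|w_{j+1}\|_2^2\big).$$
Put $\alpha_{t_j}=1/j$ and interpolate linearly. This sequence is admissible.

Fix $j\ge3$ and let $e_n=\|x_{n+1}-x_n\|_{w_j}^2+\|y_{n+1}-y_n\|_{w_j}^2$. Replacing $\alpha_{n+1}$ by $\alpha_n$ changes an iterate by at most $K|\alpha_{n+1}-\alpha_n|$ in the supremum norm. Applying (8) to consecutive iterates of both sequences, we get, for $t_{j-1}\le n<t_{j+1}$,
$$\begin{aligned}e_{n+1}&\le\big(1-\bar a(1-\rho)\alpha_n\big)e_n+K\mathcal E(w_j)+K|\alpha_{n+1}-\alpha_n|\,\|w_j\|_2^2\\&\le(1-c/j)e_n+Kj^{-2}.\end{aligned}$$
We have $e_{t_{j-1}}\le K\|w_j\|_2^2$ and $(1-c/j)^s\le j/(cs)$ for $s\ge1$. Hence $e_n\le K/j$ for $t_j\le n\le t_{j+1}$, with $K$ independent of $j$. This gives (12), and Step 2 proves (d).

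*Step 4.* We show that (b), (c) and (d) fail if $\Gamma$ is transient. Let $E_1=\mathbb R$ and $E_2=\mathbb R^D$. Let $(Tx)(v)$ list the differences $x(v)-x(u)$ over the neighbours $u\sim v$, padded with zeros. Then $L\le4D$, and we take $\gamma=1/(8D)$. Writing $N_S$ for the normal cone of $S$, set
$$A_i=B_i=0,\quad C_v=\mathbb R,\quad M_{2,v}=N_{\{0\}},\quad M_{1,o}=N_{\{1\}},\quad M_{1,v}=N_{[0,1]}\ \ (v\ne o).\tag{13}$$
Then $\mathcal F=\Omega=\{\mathbf 1\}$. On $[0,1]^V$, the map $G$ preserves order and is given by
$$Gx(o)=1,\qquad Gx(v)=x(v)+\frac1{4D}\sum_{u\sim v}(x(u)-x(v))\quad(v\neq o).$$
Let $\psi(v)$ be the probability that simple random walk from $v$ ever visits $o$. Then $G\psi=\psi$, while transience gives $\psi\ne\mathbf 1$. So (b) fails.

Use (13) for both sequences, with $f(y)=y/5$, $g(x)=x/4$ and $x_1=y_1=0$. For all admissible parameters, induction gives $0\le x_n,y_n\le\psi$. Lemma 2, applied to $\{x:0\le x\le\psi\}$, shows that (9) and (10) fail. □

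The sequence in (d) may decrease very slowly. Under (5), every admissible choice works.

**Theorem 2.** *If $\sum_r r/\mathrm{Vol}(r)=\infty$, then every bounded orbit satisfies (10).*

*Proof.* By Lemma 3 and Step 2 above, it suffices to prove (12). Suppose it fails.

*Step 1.* We pass to a two-sided orbit. Choose a vertex and times $n_j\to\infty$ at which the difference in (12) stays away from zero. Along a subsequence, the parameters at time $n_j$ converge, and $x_{n_j+n}$ converges coordinatewise to some $z_n$ for every $n\in\mathbb Z$. Each coordinate of the update depends continuously on finitely many coordinates. Admissibility therefore gives
$$z_{n+1}=\delta z_n+\sigma W_\mu z_n+\eta Gz_n\quad(n\in\mathbb Z),\qquad\sup_n\|z_n\|_\infty<\infty,\qquad z_1\ne z_0.$$
Put $\Delta_n=z_{n+1}-z_n$ and $\Xi_n=\Delta_{n+1}-\Delta_n$. At each vertex,
$$|\Delta_n|\le|\operatorname{Res}_\mu z_n|,\qquad|\Xi_n|\le|\operatorname{Res}_\mu z_{n+1}-\operatorname{Res}_\mu z_n|.$$
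Thus (8) with $\alpha=0$ yields
$$\|z_{n+1}-p\|_w^2+c\|\Delta_n\|_w^2\le\|z_n-p\|_w^2+K\|z_n-p\|_{\nabla w}^2,\tag{14}$$
$$\|\Delta_{n+1}\|_w^2+c\|\Xi_n\|_w^2\le\|\Delta_n\|_w^2+K\|\Delta_n\|_{\nabla w}^2.\tag{15}$$

*Step 2.* We bound $\Xi$ in a cylinder by $\Delta$ in a surrounding shell. For integers $R>2k$, put
$$Q(R)=\{(n,v):|n|\le R^2,\ |v|\le R\},\qquad\Sigma=Q(5R)\setminus Q(2R),$$
$$e(R)=\sum_{Q(R)}|\Xi_n(v)|^2,\qquad\Lambda(R)=\frac{\mathrm{Vol}(10R)}{R^2}.$$
Let $w_R(v)=\min\{1,(4-|v|/R)_+\}$. Then $\nabla w_R\le4k/R$, and $\nabla w_R(v)=0$ unless $2R<|v|\le5R$.

Sum (15), with $w=w_R$, over $s\le n\le R^2$. Then average over $-5R^2\le s<-4R^2$. All terms remaining on the right lie in $\Sigma$, so
$$e(R)\le KR^{-2}\sum_\Sigma|\Delta_n(v)|^2.\tag{16}$$
Summing (14), with $w=w_{2R}$, over $|n|\le25R^2$ bounds the last sum by $K\,\mathrm{Vol}(10R)$. Hence
$$e(R)\le K\Lambda(R).\tag{17}$$

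*Step 3.* We bound $\Delta$ in the shell by $\Xi$ in the same shell. At a fixed vertex, summation by parts on $I=\{s,\dots,t\}$ gives
$$\sum_{n\in I}|\Delta_n|^2=\langle\Delta_t,z_{t+1}\rangle-\langle\Delta_s,z_s\rangle-\sum_{n=s}^{t-1}\langle\Xi_n,z_{n+1}\rangle.$$
The mean of $\Delta_n$ over $I$ is $(z_{t+1}-z_s)/|I|$. Both $\Delta_s$ and $\Delta_t$ differ from this mean by at most $\sum_I|\Xi_n|$. Since $z_n$ is bounded,
$$\sum_I|\Delta_n|^2\le\frac K{|I|}+K\sum_I|\Xi_n|.$$
The shell is a disjoint union of at most $2\,\mathrm{Vol}(5R)$ time intervals, each of length between $R^2$ and $51R^2$. By (16) and the Cauchy–Schwarz inequality,
$$e(R)\le K\frac{\Lambda(R)}{R^2}+K\sqrt{\Lambda(R)\big(e(5R)-e(R)\big)}.\tag{18}$$

*Step 4.* We reach a contradiction. If $\Xi\equiv0$, then $z_n$ is bounded and affine in $n$, contrary to $z_1\neq z_0$. Hence $e(R_0)>0$ for some $R_0$. We claim that, for $R\ge R_0$,
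$$\frac1{\Lambda(R)}\le\frac K{e(R_0)R^2}+K\left(\frac1{e(R)}-\frac1{e(5R)}\right).\tag{19}$$
If $e(5R)\ge2e(R)$, this follows from (17). Otherwise, note that one term on the right of (18) is at least $e(R)/2$. If it is the first, then $1/\Lambda(R)\le K/(e(R_0)R^2)$. If it is the second, then
$$\frac1{\Lambda(R)}\le K\frac{e(5R)-e(R)}{e(R)^2}\le2K\frac{e(5R)-e(R)}{e(R)e(5R)}.$$
This proves (19). Summing over $R=5^j\ge R_0$ gives $\sum_j1/\Lambda(5^j)<\infty$. But
$$\sum_{10R\le r<50R}\frac r{\mathrm{Vol}(r)}\le\frac{2000}{\Lambda(R)},$$
so (5) is contradicted. □

Condition (5) cannot be replaced by $\mathrm{Vol}(r)=O(r^2\log^{1+\varepsilon}r)$ for any $\varepsilon>0$. A spherically symmetric tree of bounded degree with spheres of size comparable to $r\log^{1+\varepsilon}r$ has finite resistance to infinity, so it is transient.

**Corollary 1.** *Consider bounded orbits for which $\mathcal F^x=\{p\}$.*

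1. *If $\Gamma$ is recurrent, then $m^{-1}\sum_{n\le m}|x_n(v)-p(v)|^2\to0$ for every $v$.*
2. *Under (5), or on a recurrent graph with the parameters of Theorem 1(d), $x_n\to p$ coordinatewise.*
3. *On a vertex-transitive graph, $x_n\to p$ coordinatewise for all such orbits if and only if the graph is recurrent.*

*Proof.* For the first two assertions, apply Lemma 2 to
$$\{x:\|x\|_\infty\le\sup_n\|x_n\|_\infty,\ |x(v)-p(v)|\ge\varepsilon\}.$$
The visits of $x_n$ to this set have density zero under (9) and are finite in number under (10). The third assertion follows from the second, Lemma 3 and Step 4 of Theorem 1. □

We now drop the assumption that the orbit is bounded.

**Theorem 3.** *Let $\alpha_n=\alpha_1n^{-\theta}$, where $0<\alpha_1\le1/2$ and $0<\theta\le1$. Every orbit with this sequence satisfies (9) if and only if $\mathrm{Vol}(r)=o(r^2)$. If this growth condition fails, then (9) fails for a problem with $\mathcal F=\{0\}$.*

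*Proof.* Step 1 proves sufficiency, and Steps 2–4 construct the counterexample.

*Step 1.* Assume $\mathrm{Vol}(r)=o(r^2)$. Fix $v$ and put $w(u)=e^{-d(u,v)/R}$ for $R\ge1$. Then $\nabla w\le Kw/R$, and
$$\|w\|_2^2=(1-e^{-2/R})\sum_{r\ge0}e^{-2r/R}\,\#\{u:d(u,v)\le r\}=o(R^2).$$
At each vertex, $|f(y)-p|^2\le\rho|y-p'|^2+K$, and similarly for $g$. Let $e_n=\|x_n-p\|_w^2+\|y_n-p'\|_w^2$ and $c_0=\bar a(1-\rho)/2$. By (8), for some $K_0\ge1$,
$$e_{n+1}+c|\operatorname{Res}_n(v)|^2\le(1-2c_0\alpha_n+K_0R^{-2})e_n+K\alpha_n\|w\|_2^2.$$
Given $m$, take $R^2=K_0/(c_0\alpha_{2m})$. For $n\le2m$, the coefficient of $e_n$ is at most $1-c_0\alpha_n$, so induction gives $e_n\le K\|w\|_2^2$. Summation yields
$$\frac1m\sum_{m\le n<2m}|\operatorname{Res}_n(v)|^2\le K(m^{-1}+\alpha_m)\|w\|_2^2\le K\frac{\|w\|_2^2}{R^2}\to0.$$
Splitting time into dyadic blocks gives (9).

*Step 2.* Suppose instead that $\mathrm{Vol}(r)\ge2br^2$ for some $b>0$ and infinitely many $r$. Partition $V$ into annuli $V_j=\{v:l_j\le|v|\le r_j\}$, where $l_1=0$, $l_{j+1}=r_j+1$, and $r_j>l_j$ is chosen so that
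$$\nu_j:=\#V_j\ge br_j^2,\qquad r_j^2\ge2\cdot4^{l_j+1}\mathrm{Vol}(l_j).\tag{20}$$
Give each $v\ne o$ a neighbour $\pi v$ with $|\pi v|=|v|-1$. This defines a spanning tree rooted at $o$. For $v\in V_j$, let $\phi_v$ be the proportion of $V_j$ that descends from $v$, counting $v$ itself. Then
$$\phi_v=\nu_j^{-1}+\sum_{u\in V_j,\ \pi u=v}\phi_u.\tag{21}$$

Take $E_1=E_2=\mathbb R^3$. We arrange the scalar coordinates $(v,1),(v,2),(v,3)$, called nodes of types 1, 2, 3, into a tree with root $(o,1)$. For $v\in V_j$, we assign parents and two weights as follows.

| Node $i$ | Parent $i^-$ | $\omega_i$ | $\kappa_i$ |
|---|---|---|---|
| $(v,1)$ | $(\pi v,1)$ if $v\ne o$ | $2^{\lvert v\rvert+1}$ | $2^{\lvert v\rvert}$ |
| $(v,2)$, $\lvert v\rvert=l_j$ | $(v,1)$ | $r_j\phi_v$ | $\phi_v$ |
| $(v,2)$, $\lvert v\rvert>l_j$ | $(\pi v,2)$ | $r_j\phi_v$ | $r_j\phi_v$ |
| $(v,3)$ | $(v,2)$ | $1$ | $1/\nu_j$ |

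Write $s(i)=x(i)/\sqrt{\omega_i}$, with $s(i^-)=0$ at the root, and define
$$(Tx)(i)=\sqrt{\kappa_i}\,\big(s(i)-s(i^-)\big).$$
This operator has range one. Its entries have modulus at most one, because $\kappa_i\le\omega_i$ and $\kappa_i\le\omega_{i^-}$. Rows have at most two nonzero entries and columns at most $D+2$, so $L\le2(D+2)$. Take
$$\gamma=\frac1{2D+5},\quad M_1=A_i=B_i=0,\quad M_{2,v}=N_{(-\infty,0]^3},\quad C_v=[0,\infty)^3.$$
A solution satisfies $0\le s(i)\le s(i^-)$ at every node. Hence $\mathcal F=\{0\}$.

In the variables $s$, the map $G$ becomes
$$\hat Gs(i)=s(i)+\frac\gamma{\omega_i}\Big(\sum_{i'\text{ child of }i}J_{i'}(s)-J_i(s)\Big),\qquad J_i(s)=\kappa_i\big(s(i)-s(i^-)\big)_+.\tag{22}$$
Since $\gamma(D+2)<1$, this expression is nondecreasing in every variable, even after any of the terms $J_{i'}$ are deleted.

Use this problem for both sequences, with $f=g\equiv\mathbf 1$ and $x_1=y_1=\mathbf 1$. Then $x_n\ge0$ for all $n$, and
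$$s_{n+1}=(1-\eta_n)s_n+\eta_n(1-\alpha_n)\hat Gs_n+\eta_n\alpha_n\omega^{-1/2}.\tag{23}$$

*Step 3.* We construct a comparison function. Fix $j$ and write $l,r,\nu$ for $l_j,r_j,\nu_j$. Call $u$ *heavy* if $|u|=l$ and $\phi_u\ge1/(2\,\mathrm{Vol}(l))$. For $|v|\le l$, let $\chi_v$ be the sum of $\phi_u$ over the heavy descendants $u$ of $v$. Since $\sum_{|u|=l}\phi_u=1$, we have $1/2\le\chi_o\le1$.

Let $\mathcal S$ consist of the nodes $(v,1)$ with $|v|\le l$ and $\chi_v>0$, and the nodes $(v,2),(v,3)$ for which $v\in V_j$ descends from a heavy vertex. This is a finite subtree containing the root. Define $z$ on $\mathcal S$ by $z(i)=z(i^-)+I_i/\kappa_i$, where $z(i^-)=0$ at the root and
$$I_{(v,1)}=\chi_v(2-2^{-|v|}),\qquad I_{(v,2)}=\phi_v\Big(2+\frac{|v|}r\Big),\qquad I_{(v,3)}=\frac4\nu.$$
Along a path from the root, the four rows of the table contribute at most $4,3,3,4$, respectively. Hence $1/2\le z\le14$.

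Consider the excess $\sum I_{i'}-I_i$, where the sum runs over the children of $i$ in $\mathcal S$. At $i=(v,2)$ it is at least $\phi_v/r=\omega_i/r^2$, by (21). At $i=(v,1)$ it is at least $\chi_v2^{-|v|-1}\ge\omega_i/r^2$, by (20).

Put $\varepsilon=\gamma/r^2$. For $t>0$ and $h\ge0$, it follows that
$$s\ge t(z-h)\text{ on }\mathcal S\ \Longrightarrow\ \hat Gs\ge t(z-h+\varepsilon)\text{ at the nodes of types 1, 2 in }\mathcal S.\tag{24}$$
Indeed, delete from (22) the nonnegative terms belonging to children outside $\mathcal S$, and then replace $s$ by $t(z-h)$. Each remaining $J_i$ equals $tI_i$, except at the root, where it is at most $tI_i$.

*Step 4.* We show that the residual at $o$ stays large for a long time. Put $K_1=30/(\alpha_1\bar a)$, and let $m$ be the first index with $\alpha_m\le\varepsilon/K_1$. Since $\alpha_m\ge\alpha_1/m$, we have $m\ge30/(\bar a\varepsilon)$. Moreover,
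$$\alpha_n\ge\alpha_{m-1}/6\ge\varepsilon/(6K_1)\qquad(n\le3m).$$

Let $\zeta=b/(b+6K_1)$. At a node $i\in\mathcal S$ of type 3, we have $\hat Gs_n(i)\ge(1-\gamma/\nu)s_n(i)$, and $\gamma/\nu\le\varepsilon/b$. If $s_n(i)\ge\zeta$ and $n\le3m$, then (23) gives
$$s_{n+1}(i)\ge\zeta+\eta_n\big(\alpha_n(1-\zeta)-\varepsilon\zeta/b\big)\ge\zeta.$$
Since $s_1(i)=1$, we get $s_n(i)\ge\zeta$ for all $n\le3m$.

Put $t=\zeta/14$ and $h_n=(14-(n-m)\bar a\varepsilon/2)_+$. We claim that $s_n\ge t(z-h_n)$ on $\mathcal S$ for $m\le n\le3m$. This holds for $n=m$ because $s_m\ge0$, and it holds throughout at nodes of type 3. At the other nodes, (23), (24) and $\alpha_n\le\varepsilon/30$ give the induction step
$$s_{n+1}\ge t\big(z-h_n+\eta_n(\varepsilon-15\alpha_n)\big)\ge t(z-h_{n+1}).$$

For $2m\le n\le3m$ we have $h_n=0$. Since $(I-U_2)Tx=(Tx)_+$, we conclude that $|\operatorname{Res}_n(o)|\ge s_n(o,1)\ge t/2$ for these $n$. Therefore
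$$\frac1{3m}\sum_{n\le3m}|\operatorname{Res}_n(o)|^2\ge\frac{t^2}{12}.$$
Here $t$ does not depend on $j$, while $m\to\infty$ as $j\to\infty$. So (9) fails. □

## 4. Applications

**4.1. Split Convex Minimization Problems.** Let $\varphi_{i,v}$ be convex functions on $E_i$ with $1/\tau_i$-Lipschitz gradients, and let $\psi_{i,v}$ be proper, convex and lower semicontinuous. Then $A_{i,v}=\nabla\varphi_{i,v}$ and $M_{i,v}=\partial\psi_{i,v}$, the gradient and the subdifferential, satisfy item 2 of Definition 1. Lemma 1, Theorem 2 and Corollary 1 give the following.

**Theorem 4.** *Assume (5). Suppose both local problems have this form, with the domains of all $\psi_{1,v}$ in one bounded set. Then every orbit is bounded, and every coordinatewise cluster point $x$ of $\{x_n\}$ lies in $\mathcal F$. In particular, for every $v$,*
$$x(v)\in\operatorname{argmin}(\varphi_{1,v}+\psi_{1,v}),\qquad(Tx)(v)\in\operatorname{argmin}(\varphi_{2,v}+\psi_{2,v}).$$
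*If $\mathcal F=\{p\}$, then $x_n\to p$ coordinatewise.*

**4.2. The Split Feasibility Problem.** Take $\varphi_{i,v}=0$ and $B_i=0$, and let $\psi_{1,v},\psi_{2,v}$ be the indicator functions of closed convex sets $C_v,Q_v$. The problem becomes $x(v)\in C_v$ and $(Tx)(v)\in Q_v$ for all $v$.

For instance, let $C_v=[0,1]$, let $T$ be a blur of finite range, and let $Q_v$ be an error interval around an observed value. On $\mathbb Z^2$, if these constraints are consistent, every cluster point satisfies all of them. Problem (13) is a split feasibility problem for which the conclusion of Theorem 4 fails on $\mathbb Z^3$.

## 5. Examples

*Example 1.* On any $\Gamma$, the orbit in Step 4 of Theorem 1 converges coordinatewise to the hitting probability $\psi$. To see this, let $\underline x=\liminf_nx_n\le\psi$. For each $v$, each $\varepsilon>0$ and all large $n$,
$$x_{n+1}(v)\ge(1-\eta_n)x_n(v)+\eta_n(G\underline x(v)-\varepsilon).$$
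Hence $\underline x\ge G\underline x$. So $\underline x$ is nonnegative, equals one at $o$, and is superharmonic elsewhere. The least such function is $\psi$, which proves the claim.

| Graph | Limit at a neighbour of $o$ | Value of the solution |
|---|---|---|
| $\mathbb N$, $\mathbb Z$, $\mathbb Z^2$ | $1$ | $1$ |
| $\mathbb Z^3$ | $0.3405\ldots$ (Pólya's return probability) | $1$ |
| 3-regular tree | $1/2$ | $1$ |

Each $x_n$ has finite support, so $\|x_n-\mathbf 1\|_\infty=1$. Thus the convergence in Corollary 1 need not be uniform.

*Example 2.* Uniqueness is needed for convergence of the iterates. On $\mathbb Z$, change (13) by setting $M_{1,o}=N_{[0,1]}$, so that $\mathcal F$ consists of the constants in $[0,1]$. Take $f\equiv\xi$ and $x_1=\xi\in\{0,1\}^{\mathbb Z}$. Then $x_n(o)=\sum_vk_n(v)\xi(v)$, where the $k_n$ are finitely supported probability vectors independent of $\xi$.

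If $\xi$ is the indicator of one vertex, then $\sum_ux_n(u)=1$. By Theorem 2, every cluster point is constant, and hence zero. Thus $k_n(v)\to0$ for every $v$. Taking $\xi$ alternately zero and one on sufficiently fast growing annuli gives $\liminf x_n(o)=0$ and $\limsup x_n(o)=1$.

## 6. Conclusion

1. On $\mathbb Z^d$, the bounded orbits of all uniquely solvable local problems converge coordinatewise to the solution if and only if $d\le2$.
2. For orbits not assumed bounded and $\alpha_n=\alpha_1n^{-\theta}$, the residuals on $\mathbb Z^d$ always vanish in Cesàro mean if and only if $d=1$.
3. On general graphs of bounded degree, recurrence is the exact condition for the Cesàro statement for bounded orbits. On recurrent graphs that violate (5), we have proved the unaveraged statement only for the parameters of Theorem 1(d). Whether it holds there for all admissible parameters is left open.

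## References

[1] A. Moudafi, "Split monotone variational inclusions," *Journal of Optimization Theory and Applications*, vol. 150, pp. 275–283, 2011.

[2] B. Chaloemyotphong and A. Kangtunyakarn, "Modified Halpern iterative method for solving hierarchical problem and split combination of variational inclusion problem in Hilbert space," *Mathematics*, vol. 7, Article ID 1037, 2019.

[3] Z. Yao, S. M. Kang, and H.-J. Li, "An intermixed algorithm for strict pseudo-contractions in Hilbert spaces," *Fixed Point Theory and Applications*, vol. 2015, Article ID 206, 2015.

[4] W. Sriprad and S. Srisawat, "An iterative method for solving split monotone variational inclusion problems and finite family of variational inequality problems in Hilbert spaces," *International Journal of Mathematics and Mathematical Sciences*, vol. 2021, 2021.

[5] Q. Sun, "Localized nonlinear functional equations and two sampling problems in signal processing," *Advances in Computational Mathematics*, vol. 40, pp. 415–458, 2014.

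[6] T. Gallay and S. Slijepčević, "Distribution of energy and convergence to equilibria in extended dissipative systems," *Journal of Dynamics and Differential Equations*, vol. 27, pp. 653–682, 2015; arXiv:1212.1573.

[7] S. Slijepčević, "The energy flow of dissipative systems on infinite lattices," arXiv:1301.3304, 2013.

[8] H. Berestycki, L. Caffarelli, and L. Nirenberg, "Further qualitative properties for elliptic equations in unbounded domains," *Annali della Scuola Normale Superiore di Pisa*, vol. 25, pp. 69–94, 1997.

[9] J. Nečas and V. Šverák, "On regularity of solutions of nonlinear parabolic systems," *Annali della Scuola Normale Superiore di Pisa*, vol. 18, pp. 1–11, 1991.

[10] L. Karp, "Subharmonic functions on real and complex manifolds," *Mathematische Zeitschrift*, vol. 179, pp. 535–554, 1982.

[11] W. Woess, *Random Walks on Infinite Graphs and Groups*, Cambridge University Press, 2000.

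[12] A. Grigor'yan, *Introduction to Analysis on Graphs*, American Mathematical Society, 2018.
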